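# A FINITENESS PRINCIPLE FOR REGRET PARETO FRONTS IN MULTI-OBJECTIVE BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the regret Pareto front of $k$-armed bandits under an arbitrary definition of multi-objective regret: any set of mean rewards, any benchmark, and gaps of either sign. Our main result is a finiteness principle. Suppose that a regret vector can be met in $n$ rounds on every set of $N$ Gaussian instances, where $N$ depends only on $\delta>0$ and the numbers of arms and objectives. Then a single algorithm meets it on all instances, up to a factor $n^\delta$ in the noise level and an additive $n^\delta$. For problems invariant under rescaling, such as multi-level, leximin and constrained regret, the only loss is a factor $n^\delta$ in the regret.

For these problems we also identify the front, up to a factor polylogarithmic in $n$, with the winning region of a noiseless game, and we show that one family of algorithms traverses it. As a consequence, the exponents of the front exist and are computable whenever the problem is semialgebraic. Finally, $k$ instances suffice when the gaps are nonnegative. With negative gaps, $2^{k-2}$ can be necessary, and even with two arms no fixed number works for all $\delta$.

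## 1 Introduction

This paper is about the trade-offs between the worst-case regrets of a bandit algorithm on several objectives. A decision maker who knew the mean reward vectors would choose some arm, or some mixture of arms. A clinician might rank efficacy above side effects, a platform might favor its worst-off group of users, and an advertiser might maximize clicks under a spending constraint. Each such rule is a benchmark, and a learner has one regret against it per objective. The undominated vectors of worst-case regrets form the *regret Pareto front*.

The manuscript *Multi-level regret minimization for multi-armed bandits* [MLRM, 2020] studies this front for objectives ranked by priority. With two objectives, it shows that regret $r\sqrt n$ on the first forces regret $\Omega(n/r^2)$ on the second. The proof uses two Gaussian instances, and a phased algorithm nearly matches it. Its authors close by suggesting that such techniques should determine the front in other versions of the problem too. We ask whether this is so for *all* versions. Do a few hard instances always reveal the front? Does one kind of algorithm always reach it?

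The obstacle is a feature that the manuscript points out: gaps can be negative. An arm can beat the benchmark on one objective, so regret can cancel between rounds and between runs. An algorithm may explore heavily on a rare event and recover the cost elsewhere. It may also miss the benchmark badly on every run and match it on average. Upper bounds on the number of pulls of bad arms therefore do not describe what is achievable. The expected pull counts have to be controlled almost exactly, as functions of the unknown means.

We answer both questions. Our lower bound uses Helly's theorem to glue algorithms designed for small sets of instances into one strategy for a noiseless game. Our algorithm carries out any such strategy from noisy data.

Our contributions are the following. (1) A lower bound and an algorithm that match for every multi-objective regret, up to a change in the noise level. For scale-free problems they determine the front within a factor $\mathrm{poly}(k,l,\log n)$, where $l$ is the number of objectives. (2) The finiteness principle: a number of instances independent of $n$ determines such a front within a factor $n^\delta$. (3) Bounds on this number that separate nonnegative from signed gaps. (4) A procedure that computes the exponents of the front from a formula defining the regret.

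### 1.1 Related Works

**Multi-objective MAB.** Rates and trade-offs have been derived one benchmark at a time. Examples are Pareto regret [Drugan and Nowé, 2013], lexicographic regret [Tekin and Turğay, 2018, Hüyük and Tekin, 2021, Xue et al., 2025], relative losses [Shang et al., 2020] and cost subsidies [Sinha et al., 2021]. Lattimore [2015] determines the front of the regrets against the individual arms.

The upper bound of MLRM [2020, Proposition 3.7] fails for $l\ge3$, and we do not use it. To see this, take two arms with means $(\pm\epsilon,1,0)$ and $(0,0,1)$. Under one sign the second regret counts the pulls of arm 2, and under the other the third regret counts the pulls of arm 1. As $\epsilon\to0$ their sum tends to $n$.

**General characterizations.** General theories exist for asymptotic regret in structured bandits [Combes et al., 2017], for partial monitoring [Bartók et al., 2014, Lattimore, 2022], and through the decision-estimation coefficient [Foster et al., 2021, Chen et al., 2024]. They concern a single scalar regret. Glasgow and Rakhlin [2023] allow negative gaps for one benchmark, a fixed fraction of the optimum. We know of no earlier characterization for arbitrary signed gaps.

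**Finiteness principles.** In statistics, two-point bounds are sharp for linear functionals on convex classes [Donoho and Liu, 1991], whereas nonsmooth functionals call for polynomial approximation and richer priors [Lepski et al., 1999]. The term *finiteness principle* comes from Whitney's extension problem. We borrow from Fefferman [2005] and Fefferman et al. [2016] the device of applying Helly's theorem repeatedly to convex sets of Taylor polynomials. Exponentially large finiteness numbers also occur for Lipschitz selections [Fefferman and Shvartsman, 2018]. The new difficulty here is that no smoothness scale is given. The algorithm buys its resolution, arm by arm, with the same pulls that are being constrained. Our way of sampling with probabilities that depend on unknown means is in the spirit of Bernoulli factories [Nacu and Peres, 2005].

## 2 Problem Settings

### 2.1 Notation and definitions

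We write $[k]=\{1,\dots,k\}$ and $e_a$ for the $a$th unit vector. Inequalities between vectors are componentwise, and a scalar added to a vector is added to every component. For a power series $f(z)=\sum_\alpha c_\alpha z^\alpha$ and $R\ge1$, let
$$\|f\|_R=\sum_\alpha|c_\alpha|R^{|\alpha|}.$$
This norm is submultiplicative. On the cube $|z|_\infty\le1$, the terms of degree above $q$ contribute at most $R^{-q-1}\|f\|_R$ to the value of $f$.

### 2.2 Problem Definition

There are $k\ge2$ arms, $l$ objectives and $n\ge 2$ rounds. A *problem* consists of an arbitrary set $\Theta\subseteq([-1,1]^l)^k$ of means $\mu=(\mu_a)_{a\in[k]}$ and arbitrary *gaps* $\Delta_a(\mu)\in[-2,2]^l$. A benchmark $v(\mu)$ gives the gaps $\Delta_a(\mu)=v(\mu)-\mu_a$.

In an instance $\nu$ with means $\mu$, arm $a$ returns i.i.d. vectors with mean $\mu_a$. The instance is *$\sigma$-subgaussian* if every centered coordinate is, with arbitrary dependence between the coordinates. The *Gaussian instance* has rewards $\mathcal N(\mu_a,I)$. We write $\mathbb E_\mu$ and $\mathbb P_\mu$ for it, also when $\mu\notin\Theta$.

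Let $T(t)=(T_a(t))_a$ count the pulls in the first $t$ rounds. The regret vector of a possibly randomized algorithm $\mathcal A$ is
$$R_n(\nu,\mathcal A)=\sum_a\mathbb E[T_a(n)]\,\Delta_a(\mu).$$

**Definition 2.1.** A vector $\rho\in\mathbb R^l$ is *attainable* if some algorithm has regret at most $\rho$ on every 1-subgaussian instance with means in $\Theta$. An algorithm *meets $\rho$ on* $S\subseteq\Theta$ if it has regret at most $\rho$ on the Gaussian instances with means in $S$. The vector $\rho$ is *$N$-feasible* if every $S\subseteq\Theta$ with $|S|\le N$ has such an algorithm, which may depend on $S$.

The regret Pareto front is the lower boundary of the attainable set. A lower bound based on $N$ Gaussian instances is exactly a proof that $\rho$ is not $N$-feasible.

#### 2.2.1 Scale-free problems

A problem is *scale-free* if $t\mu\in\Theta$ and $\Delta_a(t\mu)=t\Delta_a(\mu)$ for all $\mu\in\Theta$ and $0<t\le1$. For a benchmark, this says that the choice does not depend on the unit of reward. Examples include:

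- multi-level regret and Pareto regret;
- regret against the leximin mixture of arms;
- regret and constraint violation in constrained bandits, with the thresholds placed at zero;
- the regrets against the individual arms.

Each example stays scale-free when $\Theta$ is intersected with a cone, as under a linear model.

#### 2.2.2 The commitment game

Call an integer $L\ge3$ *admissible* if
$$\Lambda:=n^{1/L}\ \ge\ \Lambda_0:=100k^2l\log^2n .$$
Then $L\le\log n$. Put $d=kl$, $q=6L$ and $J=k(L-2)$.

The game is played by a planner and an adversary. Each arm has a *level* $m_a\in[L-1]$ and a *center* $c_a\in[-1,1]^l$. Together they define the box
$$B=\{\mu:\ |\mu_a-c_a|_\infty\le r_a\text{ for all }a\},\qquad r_a=\Lambda^{-m_a/2-3}.$$
We write functions on $B$ in the local coordinates $z=((\mu_a-c_a)/r_a)_a\in[-1,1]^d$.

**Definition 2.2.** A *lottery* is a tuple $(s_0,\dots,s_k)$ of polynomials in $z$ of degree at most $q$ that sum to 1, such that in each polynomial the constant coefficient is at least the sum of the absolute values of the other coefficients.

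A lottery is a probability vector at every point of the box. Outcome $0$ means "continue", and outcome $b\in[k]$ means "commit to arm $b$".

Initially all levels are 1, the adversary picks the centers, and $n_0=n$. In stage $j=0,\dots,J$, with current box $B_j$, the moves are as follows.

1. The planner announces a lottery $s^j$. In the last stage it must have $s^J_0=0$.
2. If $j<J$, the planner names an arm $a_j$ whose level $m$ is below $L-1$. That level becomes $m+1$ at the cost of $p_j=\Lambda^{m+1}$ pulls, and $n_{j+1}=n_j-p_j$. The adversary picks a new center for this arm.

In stage $J$ every arm is at level $L-1$, and $n_j\ge n/2$ throughout. At the end, the adversary names some $\mu\in\Theta\cap B_0\cap\dots\cap B_J$, and loses if there is none. With all lotteries evaluated at $\mu$, the expected pull counts are
$$x(\mu)=\sum_{j=0}^J u_j\Big(n_j\sum_{b\in[k]}s^j_be_b+s^j_0\,p_je_{a_j}\Big),\qquad u_j=\prod_{i<j}s_0^i, \tag{1}$$
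where the last term is absent for $j=J$. The planner *wins at target* $\rho$ if $\sum_ax_a(\mu)\Delta_a(\mu)\le\rho$.

## 3 Results

We first state the characterization. Section 3.1 proves its lower bound and Section 3.2 its upper bound. Section 3.3 shows that many instances can be necessary.

**Theorem 3.1.** *Consider any problem, any admissible $L$ and any $\rho\in\mathbb R^l$. Let $N=(14L)^{k^2lL}$. Each of the following statements implies the next.*

*(a) $\rho$ is attainable.*

*(b) $\rho$ is $N$-feasible.*

*(c) The planner has a winning strategy at target $\rho+1$.*

*(d) For some strategy, Algorithm 1 has regret at most $\rho+6k\Lambda$ on every $\Lambda^{-4}$-subgaussian instance with means in $\Theta$.*

*If the problem is scale-free and $\rho\ge1$, then (d) implies that $\Lambda^6\rho$ is attainable.*

*Proof.* The first implication is immediate. The next two are Theorems 3.6 and 3.7. For the last claim, multiply all observed rewards by $\Lambda^{-4}$ and run Algorithm 1. It then faces a $\Lambda^{-4}$-subgaussian instance with means in $\Theta$, whose gaps are $\Lambda^{-4}$ times the true ones. The true regret is therefore at most $\Lambda^4(\rho+6k\Lambda)\le\Lambda^6\rho$. □

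**Corollary 3.2.** *Consider a scale-free problem and vectors $\rho\ge1$.*

*(i) Let $n\ge\Lambda_0^3$. The game with the largest admissible $L$ determines the attainable set within the factor $\lambda=(100k^2l\log^2n)^8$. For every attainable $\rho$, Algorithm 1 on rescaled rewards attains $\lambda\rho$.*

*(ii) (Finiteness principle.) For $\delta\in(0,1/2]$ there are $N=\exp(O(k^2l\,\delta^{-1}\log\delta^{-1}))$ and $n_*$, depending only on $k,l,\delta$, such that for $n\ge n_*$, if $\rho$ is $N$-feasible then $n^\delta\rho$ is attainable.*

*Proof.* In (i), $n^{1/(L+1)}<\Lambda_0$ gives $\Lambda\le\Lambda_0^{4/3}$. In (ii), take $L=\lceil6/\delta\rceil$. □

### 3.1 Lower Bounds

Fix a position of the game and put $M_a=\Lambda^{m_a+2}$. For any bandit algorithm, the *exit time* $\tau$ is the first round $t\le n$ in which $T_a(t)\ge M_a$ for some arm $a$, called the *exit arm*. If there is no such round, $\tau=\infty$. An arm at level $L-1$ has $M_a>n$ and is never the exit arm. All other arms have $M_a\le n$.

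Draw the rewards of each arm in advance. Call a random variable *local* if it takes values in $[0,n]$ and depends only on the algorithm's internal randomness and the first $\lfloor M_a\rfloor$ rewards of each arm $a$. These data determine all choices up to and including round $\min(\tau,n)$.

The following lemma says that the expectation of a local variable is nearly constant on the box, even in relative terms. It is proved in the appendix.

**Lemma 3.3.** *Let $Y$ be local and let $f(z)=\mathbb E_\mu Y$ in local coordinates. Then $\|f\|_\Lambda\le2f(0)+n^{-2}$.*

#### 3.1.1 The special case of nonnegative gaps

Without cancellation, one hard instance per arm is enough.

**Proposition 3.4.** *If all gaps are nonnegative and $\rho\ge0$ is $k$-feasible, then the planner wins at target $3k\rho$. In particular, Corollary 3.2(ii) holds with $N=k$ for such problems.*

*Proof.* Let $\bar M_a=\min(M_a,n)$. Call arm $a$ *safe* if $\bar M_a\Delta_a(\mu)\le2k\rho$ for all $\mu\in\Theta\cap B$. Suppose that no arm is safe. Choose a witness in $\Theta\cap B$ for each arm, and an algorithm that meets $\rho$ on these $k$ witnesses.

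On every run, $\sum_aT_a(\min(\tau,n))/\bar M_a\ge1$. So at the center of the box, some arm $a$ has $\mathbb E\,T_a(\min(\tau,n))\ge\bar M_a/k$. By Lemma 3.3 this expectation is at least $\bar M_a/(2k)$ on all of $B$. The regret at the witness of $a$ then exceeds $\rho$ in some component, a contradiction.

The planner commits to a safe arm of level $L-1$ if there is one. Otherwise she continues and raises the level of a safe arm. Each raise costs at most $2k\rho/\Lambda$ and the commitment costs at most $2k\rho$, for a total of at most $3k\rho$. The last claim follows from Theorem 3.7 and rescaling, since $\Lambda^4(3k\rho+6k\Lambda)\le\Lambda^6\rho$ for $\rho\ge1$. □

#### 3.1.2 Lower bound for arbitrary gaps

We need one more lemma, also proved in the appendix. It converts weights into a lottery.

**Lemma 3.5.** *Let $f_o$ be power series indexed by $o\in\{0,\dots,k\}$, with $f_o(0)\ge0$ and $\|f_o\|_\Lambda\le6(f_o(0)+n^{-2})$. Suppose that $F=\sum_of_o$ lies in $[0,n]$ on the cube. Then some lottery satisfies $\sum_o|Fs_o-f_o|\le1/n$ on the cube. If $f_0=0$, we can take $s_0=0$.*

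**Theorem 3.6.** *If the planner has no winning strategy at target $\rho+1$, then there is a set of at most $(14L)^{k^2lL}$ Gaussian instances on which no algorithm meets $\rho$.*

*Proof.* We assume that $\rho$ is $(14L)^{k^2lL}$-feasible and construct a winning strategy. In each stage the planner picks a reference algorithm whose behavior before the exit time is compatible with every small set of instances. She imitates its expected pull counts. She also learns more about its most likely exit arm, and pays for this with pulls that the reference algorithm makes anyway.

**Booking the pulls.** Let $\tau_j$ be the exit time for the levels of stage $j$. For any algorithm $\mathcal A$, set $Y^{-1}=0$ and
$$Y^j=\begin{cases}T(n)&\text{if }\tau_j=\infty,\\[2pt] \frac{j+1}{J+1}\,T(\tau_j)&\text{otherwise,}\end{cases}\qquad H^j_{\mathcal A}(\mu)=\mathbb E_\mu Y^j\in\mathbb R^k .$$
The exit times are nondecreasing in $j$, and $\tau_J=\infty$. Hence on every run $Y^j\ge Y^{j-1}$, $Y^J=T(n)$, and
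$$Y^j-Y^{j-1}\ge\frac{T(\tau_j)}{J+1}\ \text{ if }\tau_j<\infty,\qquad 0\le n-|Y^j|_1\le n\,\mathbb I\{\tau_j<\infty\}. \tag{2}$$
The variables $Y^j_b$, $Y_b^j-Y_b^{j-1}$ and $n-|Y^j|_1$ are all local in stage $j$.

**Choosing the reference algorithms.** Say that $\mathcal A$ and $\mathcal A'$ *agree at stage $j$* if $|H^j_{\mathcal A}-H^j_{\mathcal A'}|_1\le1/n$ on $B_j$. All algorithms agree at stage $-1$. Let
$$d'=k\binom{d+q}{q},\qquad N_j=(d'+1)^{J-j}.$$
After seeing $B_j$, the planner chooses an algorithm $\mathcal A_j$ with two properties.

- **(A$_j$)** $\mathcal A_j$ agrees with $\mathcal A_{j-1}$ at stage $j-1$.
- **(B$_j$)** For every $S\subseteq\Theta$ with $|S|\le N_j$, some algorithm meets $\rho$ on $S$ and agrees with $\mathcal A_j$ at stage $j$.

Since $d'+1\le(14L)^{kl}$ and $J+1\le kL$, our assumption gives (B$_{-1}$) for an arbitrary $\mathcal A_{-1}$.

Assume (B$_{j-1}$). Let $\mathfrak F(S)$ be the set of algorithms that meet $\rho$ on $S$ and agree with $\mathcal A_{j-1}$ at stage $j-1$. This set is closed under choosing at random between two algorithms.

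Let $P(\mathcal A)\in\mathbb R^{d'}$ list the Taylor coefficients of $H^j_{\mathcal A}$ up to degree $q$, in the coordinates of $B_j$. By Lemma 3.3, $P$ is bounded, and the Taylor remainder on $B_j$ has $\ell_1$-norm at most $3kn\Lambda^{-q}\le1/(4n)$. The map $P$ is affine under random choice. So the closure $\Gamma(S)$ of $P(\mathfrak F(S))$ is compact and convex.

Take any $d'+1$ sets $S$ of size at most $N_j$. Their union has size at most $N_{j-1}$, so by (B$_{j-1}$) their sets $\Gamma(S)$ intersect. Helly's theorem states that a family of compact convex sets in $\mathbb R^{d'}$ has a common point whenever every $d'+1$ of them do. Hence some $P^*$ lies in $\Gamma(S)$ for all $|S|\le N_j$.

Choose $\mathcal A_j\in\mathfrak F(\emptyset)$ with $|P(\mathcal A_j)-P^*|_1\le1/(4n)$. This gives (A$_j$). For each $S$ with $|S|\le N_j$, choose a member of $\mathfrak F(S)$ equally close to $P^*$. The two approximation errors and the two Taylor remainders total at most $1/n$, which gives (B$_j$).

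**The planner's move.** Define
$$h^j=H^j_{\mathcal A_j}-H^{j-1}_{\mathcal A_j},\qquad V^j=n-|H^j_{\mathcal A_j}|_1 .$$
Suppose first that $j<J$. Among the arms below level $L-1$, the planner names the arm $a=a_j$ that is most likely to be the exit arm of $\mathcal A_j$ at the center of $B_j$. Let $G$ be that probability. By (2),
$$h^j_a(0)\ge\frac{M_aG}{J+1},\qquad V^j(0)\le nkG .$$
Put $\kappa=p_j/n_{j+1}$, so that $\kappa\le2M_a/(\Lambda n)\le1$. Then
$$\kappa V^j(0)\le\frac{2k(J+1)}{\Lambda}\,h_a^j(0)\le\tfrac12h^j_a(0). \tag{3}$$
Define the weights
$$f^j_0=(1+\kappa)V^j,\qquad f_a^j=h^j_a-\kappa V^j,\qquad f^j_b=h^j_b\quad(b\in[k]\setminus\{a\}).$$
For $j=J$ we have $V^J=0$, and we take $f_0^J=0$ and $f^J_b=h^J_b$. In both cases the weights sum to
$$F^j=n-|H^{j-1}_{\mathcal A_j}|_1\in[0,n].$$

Lemma 3.3 and (3) give $f_a^j(0)\ge h_a^j(0)/2$ and $\|f^j_a\|_\Lambda\le3h^j_a(0)+2n^{-2}$. So $f_a^j$ satisfies the hypothesis of Lemma 3.5. The other weights satisfy it by Lemma 3.3 directly. The planner announces the resulting lottery $s^j$.

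**The payoff.** Let $\mu\in\Theta$ lie in all the boxes, and evaluate everything at $\mu$. Put
$$w_j=u_jn_j,\qquad \epsilon_j=\sum_o|w_js^j_o-f^j_o|.$$
Lemma 3.5 gives $\epsilon_j\le|w_j-F^j|+1/n$. We have $w_0=F^0=n$. Since $1+\kappa=n_j/n_{j+1}$,
$$|w_{j+1}-V^j|=\frac{|w_js_0^j-f_0^j|}{1+\kappa}\le\epsilon_j .$$
Also $|V^j-F^{j+1}|\le1/n$ by (A$_{j+1}$). By induction, $\epsilon_j\le(2j+1)/n$.

The $j$th term of (1) is $\sum_bw_js^j_be_b+(p_j/n_j)w_js_0^je_{a_j}$. Replacing each $w_js_o^j$ by $f_o^j$ changes it by at most $\epsilon_j$ in $\ell_1$. The result is exactly $h^j$, because $(p_j/n_j)(1+\kappa)=\kappa$. Therefore
$$\Big|x(\mu)-\sum_jh^j\Big|_1\le\frac{(J+1)^2}{n}.$$
By the properties (A$_j$), the sum $\sum_jh^j$ telescopes to $H^J_{\mathcal A_J}(\mu)$ up to an error $J/n$. By (B$_J$) with $S=\{\mu\}$, this vector is within $1/n$ of the expected pull counts of an algorithm whose regret at $\mu$ is at most $\rho$. The gaps are bounded by 2, so
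$$\sum_ax_a(\mu)\Delta_a(\mu)\le\rho+\frac{4(J+1)^2}{n}\le\rho+1. \qquad\square$$

### 3.2 Algorithm for arbitrary multi-objective regret

To run a lottery, we must sample from $s(z)$ without knowing $z$. Write every monomial in a fixed way as $z_{i_1}\cdots z_{i_r}$, where $r\le q$. Given $Z^1,\dots,Z^q\in[-1,1]^d$, obtain $\hat s_o$ from $s_o$ by replacing this monomial with $Z^1_{i_1}\cdots Z^r_{i_r}$. By Definition 2.2, $\hat s$ is a probability vector. If the $Z^i$ are independent with common mean $z$, then $\mathbb E\hat s=s(z)$.

---

**Algorithm 1** Phased exploration with random commitment

**Input:** an admissible $L$ and a strategy for the planner.

**Subroutine** Refine$(a)$:

- Pull arm $a$ another $\lceil\Lambda^{m_a}\rceil$ times.
- Split these rewards into $1+(J+1)q$ groups of equal size, discarding the remainder. There is one *pilot* group, and there are $q$ groups for each stage.
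- Project the pilot average onto $[-1,1]^l$. Let $c_a$ be the nearest point of a fixed finite $r_a/3$-net of $[-1,1]^l$ in the sup norm.

Set all levels to 1 and refine every arm. For $j=0,\dots,J$:

1. Ask the strategy for its move, with the centers $c_a$ as the adversary's moves.
2. Form $q$ estimates of $\mu$ from the stage-$j$ groups of each arm's latest batch. Convert them to local coordinates and clip them to $[-1,1]^d$.
3. Draw an outcome from $\hat s^j$. If it is $b\in[k]$, pull arm $b$ in all remaining rounds and stop.
4. Otherwise raise the level of $a_j$ and call Refine$(a_j)$.

---

#### 3.2.1 Analysis of the Algorithm

**Theorem 3.7.** *If the input strategy wins at target $\rho'$, then Algorithm 1 has regret at most $\rho'+5k\Lambda+1$ on every $\Lambda^{-4}$-subgaussian instance with means in $\Theta$.*

*Proof.* All batches together take at most $3kn/\Lambda<n$ rounds. Only finitely many positions can arise, so the strategy raises no question of measurability.

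Draw the batch of every arm and level in advance. Since $1+(J+1)q\le\Lambda/2$, a group at level $m$ contains at least $\Lambda^{m-1}$ rewards. In local coordinates, each coordinate of its average is therefore subgaussian with variance proxy at most
$$\frac{\Lambda^{-8}}{\Lambda^{m-1}\Lambda^{-m-6}}=\frac1\Lambda .$$
With probability at least $1-2klLe^{-\Lambda/18}\ge1-n^{-2}$, every pilot average is within $r_a/3$ of $\mu_a$. Condition on pilots for which this holds. They determine a complete play of the game. In this play $\mu$ lies in every box, with local coordinates $|z|_\infty\le2/3$.

In each stage the clipped estimates are i.i.d. and independent of the other stages. Their mean $\tilde z$ satisfies
$$|\tilde z-z|_\infty\le\int_{1/3}^\infty2e^{-\Lambda y^2/2}\,dy\le n^{-3}.$$
The outcome has law $s^j(\tilde z)$. The nonconstant coefficients of a lottery have total absolute value at most 1, so $|s^j(\tilde z)-s^j(z)|_1\le qn^{-3}$. Thus the sequence of outcomes is within total variation $n^{-2}$ of the one underlying (1). The two errors of size $n^{-2}$ change the regret by at most $8/n\le1$.

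Given the outcomes, the pulls differ from those in (1) only through the initial batches and the rounding. This reassigns at most $k\lceil\Lambda\rceil+J$ pulls. Each changes a regret by at most 4, for a total of at most $5k\Lambda$. □

### 3.3 Sub-optimality of lower bounds with few instances

In view of Proposition 3.4, one might hope that about $k$ instances always suffice. Negative gaps rule this out in two ways. First, the number of instances must grow as $\delta\to0$, already with two arms and two objectives.

**Theorem 3.8.** *Fix $N$. For all large $n$ there is a scale-free problem with $k=l=2$, whose benchmark is a Pareto-optimal mixture of the arms, with the following properties. The vector with both entries $2n^{3/4-1/(16N)}$ is $N$-feasible. Yet every algorithm has regret at least $n^{3/4}/4$ on some objective and some Gaussian instance.*

The proof also gives a problem that is not scale-free, in which $(1,1)$ is $N$-feasible and the same lower bound holds. So the change of noise level in Theorem 3.1(d) cannot be dropped for general problems.

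Second, the number of instances in Theorem 3.1 cannot be polynomial in $k$ and $L$.

**Theorem 3.9.** *Fix $k\ge3$ and let $\delta=1/(32(k-2))$. For all large $n$ there is a problem with two objectives and $|\Theta|=2^{k-2}$ in which $\rho=(\sqrt n,\sqrt n)$ can be met on every proper subset of $\Theta$. Yet no algorithm has regret at most $n^\delta\rho$ on all of $\Theta$, even under Gaussian noise of standard deviation $n^{-\delta}$.*

Both proofs are in the appendix.

## 4 Computing the front

Call a problem *semialgebraic* if $\Theta$ and the graph of $\Delta$ are defined by first-order formulas in polynomial inequalities with rational coefficients. All the examples listed in Section 2.2.1 are of this kind. Write $n^\alpha=(n^{\alpha_i})_i$, and let $E_n$ be the set of $\alpha\ge0$ for which $n^\alpha$ is attainable in $n$ rounds.

**Corollary 4.1.** *There is a procedure that takes a scale-free semialgebraic problem, a rational vector $\alpha\ge0$ and a rational $\delta>0$, and returns a true statement among the following two:*

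- *$\alpha+\delta\in E_n$ for all large $n$;*
- *$\alpha\notin E_n$ for all large $n$.*

*Moreover, the sets $E_n$ converge: for each $\delta>0$, we have $E_n+\delta\subseteq E_{n'}$ for all large $n$ and $n'$.*

*Proof.* Fix $L\ge\max(3,6/\delta)$ and substitute $n=\Lambda^L$. The game has a fixed number of moves, each described by a fixed number of reals. So "the planner wins at target $n^\alpha+1$" is a first-order formula in the real variable $\Lambda$. By Tarski–Seidenberg quantifier elimination [Basu et al., 2006], it can be effectively converted to a Boolean combination of polynomial inequalities in $\Lambda$. Its truth value is therefore eventually constant, and that value can be computed. By Theorem 3.1, "true" gives the first statement and "false" gives the second.

For convergence, apply this with accuracy at most $\delta/2$ to a finite rational grid in $[0,2]^l$ of mesh at most $\delta/2$, and round $\alpha\in E_n$ up to the grid. Exponents above 2 may first be lowered to 2, because every regret is at most $2n$. □

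## 5 Summary

For every scale-free notion of multi-objective regret, a bounded number of Gaussian instances determines the regret Pareto front within any fixed power of $n$. Phased exploration with random commitment reaches the front within a polylogarithmic factor. For all other problems, the corresponding statements hold after a change in the noise level. In this sense the closing suggestion of MLRM [2020] is correct, although it fails for any fixed number of hard instances.

Several questions remain. The characterization is a game rather than a closed formula, and we have not optimized the powers of $k$, $l$ and $\log n$. For fixed $k$ and $l$, the number of instances needed in Corollary 3.2(ii) lies between $\Omega(1/\delta)$ and $\exp(O(\delta^{-1}\log\delta^{-1}))$, and we do not know its true order. Finally, Lemma 3.3 uses Gaussian noise, so the lower bound does not cover classes restricted to other reward distributions.

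## Appendix

### A.1 LOWER BOUND PROOFS

#### A.1.1 Proof of Lemma 3.3

Consider the first $\lfloor M_a\rfloor$ rewards of each arm. Their likelihood ratio with respect to the center $c$ of the box is
$$\prod_{i=1}^d\exp\big(t_i\xi_iz_i-t_i^2z_i^2/2\big).$$
Here the $\xi_i$ are independent standard normals under $\mathbb P_c$, and $t_i=r_a\sqrt{\lfloor M_a\rfloor}\le\Lambda^{-2}$ for a coordinate $i$ of arm $a$. As a power series in $z$, this ratio has $\|\cdot\|_\Lambda$-norm at most
$$W=\exp\big(|\xi|_1/\Lambda+d/(2\Lambda^2)\big).$$
Hence
$$\|f\|_\Lambda\le\mathbb E_c[YW]\le2f(0)+n\,\mathbb E_c[W\,\mathbb I\{W>2\}].$$
Let $\beta=\Lambda/d\ge100\log^2n$. By convexity of the exponential, $\mathbb E_cW^\beta\le e^{1/2}\,\mathbb Ee^{|\xi_1|}\le2e$. So the last expectation is at most $2^{1-\beta}\cdot2e\le n^{-3}$. □

#### A.1.2 Proof of Lemma 3.5

If $f_0=0$, omit the index 0 throughout. Write
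$$\tilde f_o=f_o+n^{-2}=\tilde f_o(0)(1+g_o).$$
The series $g_o$ has no constant term, so $\|g_o\|_{\sqrt\Lambda}\le6/\sqrt\Lambda\le1/3$. Let $\tilde F=\sum_o\tilde f_o$, $\pi_o=\tilde f_o(0)/\tilde F(0)$ and $g=\sum_o\pi_og_o$. Then
$$\frac{\tilde f_o}{\tilde F}=\pi_o+\pi_o\,\frac{g_o-g}{1+g}.$$
The second term has no constant coefficient. Its $\|\cdot\|_{\sqrt\Lambda}$-norm is at most $\pi_o\cdot\frac23\cdot\frac32=\pi_o$.

Let $s_o$ be the truncation of $\tilde f_o/\tilde F$ at degree $q$. Truncation is linear, so the $s_o$ sum to 1 and form a lottery. On the cube, $\sum_o|s_o-\tilde f_o/\tilde F|\le\Lambda^{-q/2}=n^{-3}$. Therefore
$$\sum_o|Fs_o-f_o|\le|F-\tilde F|+\tilde Fn^{-3}+\sum_o|\tilde f_o-f_o|\le\frac{2k+4}{n^2}\le\frac1n. \qquad\square$$

### A.2 SUB-OPTIMALITY OF LOWER BOUNDS WITH FEW INSTANCES

#### A.2.1 Proof of Theorem 3.8

Let $r=\lceil\log_2n\rceil$, $\omega=\pi\sqrt{nr}$ and $A=n^{-1/4}$. The means are
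$$\mu_1=(t,tx),\qquad\mu_2=(0,t),\qquad0<t\le1,\quad|x|\le\tfrac12 .$$
The benchmark is $p\mu_1+(1-p)\mu_2$ with $p=\frac12+A\cos(\omega x)$. This problem is scale-free, and every mixture of the two arms is Pareto-optimal. The regret vector is
$$t\,\big(np-\mathbb ET_1(n)\big)\,(1,\,x-1).$$
Its larger entry lies between $t/2$ and $3t/2$ times $|np-\mathbb ET_1(n)|$.

**The whole class.** Fix an algorithm, set $t=1$, and let $\phi(x)=\mathbb E_\mu T_1(n)/n$. Differentiating the likelihood of $n$ rewards of arm 1 gives
$$|\phi^{(r)}|\le n^{r/2}\,\mathbb E|\mathrm{He}_r(\xi)|\le n^{r/2}\sqrt{r!}\le(nr)^{r/2},$$
where $\mathrm{He}_r$ is the Hermite polynomial and $\xi$ is standard normal.

Take the $r$th finite difference at $0$ with step $\pi/\omega=(nr)^{-1/2}$. Its absolute value is at most 1 for $\phi$, and equals $2^rA$ for $p$. Its coefficients have total absolute value $2^r$. So $|\phi-p|\ge A-2^{-r}\ge A/2$ at one of the nodes, all of which lie in $[0,\frac12]$. There one regret is at least $nA/4$.

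**A set $S$ of $N$ instances.** Constants may now depend on $N$. Let $t_0=n^{-1/(16N)}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is 0 below $1/2$ and 1 above $1$, and set
$$g(t,y)=A\,\chi(t/t_0)\cos(\omega y/t).$$
On $[-1,1]^2$, its derivatives of order $i\le2N$ are $O(A(\omega/t_0^2)^i)$.

Pull arm 1 in $2N$ groups of size $\lfloor n/(16N)\rfloor$. Let $c$ be the first group average and let $w=n^{-1/2}\log n$. Consider the points $\mu_1$ from $S$ with $|\mu_1-c|_\infty\le w$. Let $P$ be the tensor-product interpolant of $g$ on the grid generated by their coordinates, or $P=0$ if there are no such points. Its total degree is at most $2N-2$.

Write $P$ in the variable $z=(\mu_1-c)/w$. Newton's interpolation formula, with the divided differences bounded by derivatives, gives
$$\|P\|_1=O\big(A(w\omega/t_0^2)^{2N-2}\big)=O\big(n^{-1/(4N)}\log^{3N}n\big)\le\tfrac14 .$$
Form $\hat P$ from the other clipped group averages, as in Section 3.2. Then finish the run so that $T_1(n)$ has conditional mean $n(\frac12+\hat P)$.

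A group average deviates from $\mu_1$ by more than $w/3$ with probability $e^{-\Omega(\log^2n)}$. As in the proof of Theorem 3.7, on $S$ we get
$$\mathbb E_\mu T_1(n)=n\big(\tfrac12+g(\mu_1)\big)+o(1).$$
The regret is thus $o(1)$ when $t\ge t_0$, and at most $2t_0nA$ otherwise. This proves the theorem. Restricting $\Theta$ to $t=1$ proves the remark that follows it. □

#### A.2.2 Proof of Theorem 3.9

Let $D=k-2$ and $K=n^{1/(4D)}$. For $h\in[D+1]$ put
$$y_h=K^{h-D-1},\qquad\eta_h^2=\frac{y_h}{\sqrt{nK}}.$$
The arms are a probe $0$, the arms $1,\dots,D$, and an idle arm. Instances are indexed by $b\in\{0,1\}^D$. The first coordinate of the probe has mean $\sum_hb_h\eta_h$, and all other means are zero.

An *$h$-block* is a class of instances that agree in all bits above $h$. For large $n$, two probe means differ by at most $2\eta_h$ within an $h$-block, and by at least $\eta_{h+1}/2$ between different $h$-blocks.

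Let $j(b)$ be the position of the first zero bit of $b$, or $D+1$ if there is none. Write $x_h=\mathbb ET_h(n)/(ny_h)$ for $h\le D$, and $x_{D+1}=1$. Define the regrets by
$$R^{(1)}=\mathbb ET_0(n),\qquad R^{(2)}=ny_1\Big(x_{j(b)}-\sum_{h<j(b)}x_h\Big),$$
where $ny_1=n^{3/4}$. Since $\sum_aT_a(n)=n$, both come from gaps in $[-1,1]$.

**A proper subset.** Suppose that $b^*$ is missing. With $m_h=\lceil\eta_{h+1}^{-2}\log^2n\rceil\le n/2$ probe pulls, one can test whether $b$ lies in the $h$-block of $b^*$, with error probability $e^{-\Omega(\log^2n)}$.

The algorithm selects at most one index. It selects each $h$ with $b_h^*=0$ with probability $y_hn/(n-m_h)$. It then runs test $h$ and, if the answer is yes, commits to arm $h$. In all other cases it uses the idle arm. Thus $R^{(1)}=O(\sqrt{n/K}\log^2n)\le\sqrt n$. Up to an error $o(1/n)$, we have $x_h=1$ if $b^*_h=0$ and $b$ is in the $h$-block of $b^*$, and $x_h=0$ otherwise.

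Let $b\ne b^*$ have $x_{j(b)}=1$. Then $b$ and $b^*$ agree in all bits from $j(b)$ on. Their highest differing bit $h<j(b)$ has $b_h=1$ and $b^*_h=0$, so $x_h=1$. Hence $R^{(2)}\le o(1)$ on every $b\ne b^*$.

**The whole class.** Let $\lambda=n^\delta=K^{1/8}$ and $\epsilon=4/\lambda$. Suppose that both regrets are at most $\lambda\sqrt n$ under noise of standard deviation $1/\lambda$. By the divergence decomposition [Lattimore and Szepesvári, 2020, Lemma 15.1], the laws of the history under two instances $b,b'$ in one $h$-block satisfy
$$\mathrm{KL}\le\lambda\sqrt n\cdot\frac{\lambda^2(2\eta_h)^2}{2}=\frac{2y_h}{\lambda}.$$
For a variable $Y\in[0,1]$, we have $(\sqrt{\mathbb EY}-\sqrt{\mathbb E'Y})^2\le\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}$. Taking $Y=T_h(n)/n$ gives
$$x_h(b')\le2x_h(b)+\epsilon .$$
The bound on $R^{(2)}$ gives, for every $b$,
$$x_{j(b)}(b)\le\sum_{h<j(b)}x_h(b)+\epsilon .$$

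We claim that $x_h\le3^h\epsilon$ on all instances, by induction on $h\le D$. Every $h$-block contains an instance with $j(b)=h$. There $x_h\le(1+3+\dots+3^{h-1})\epsilon=(3^h-1)\epsilon/2$, so $x_h\le3^h\epsilon$ on the whole block.

At the all-ones instance we now get $1=x_{D+1}\le3^{D+1}\epsilon$, which is false for large $n$. □
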